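# The exact radius of attraction in Dvoretzky stochastic approximation

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $B$ be a real separable Banach space, $C$ a non-empty subset of $B$, and $\{\mathcal F_n\}$ an increasing sequence of $\sigma$-fields. We study the recursion

$$X_{n+1}=T_n+U_n, \tag{1}$$

in which $X_n$ and $T_n$ are $\mathcal F_n$-measurable and the noise $U_n$ is $\mathcal F_{n+1}$-measurable. Outside the $a$-neighbourhood of $C$, the passage from $X_n$ to $T_n$ is assumed to reduce the distance to $C$, up to summable errors and by amounts with divergent sum. Section 2 gives the precise condition. The question is how close to $C$ the sequence $\{X_n\}$ must eventually stay.

Write $E_n$ for expectation given $\mathcal F_n$. Extending Dvoretzky [2] and Derman and Sacks [1], Venter [18, Theorem 1] proved that $\limsup\operatorname{dist}(X_n,C)\le a$ almost surely (a.s.) when $B$ is a Hilbert space, $C$ is a point, and

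$$\sum E\|U_n\|^2<\infty,\qquad \sum\|E_nU_n\|<\infty\quad\text{a.s.} \tag{2}$$

We make no assumption on the norm, on the set $C$, or on the distribution of the noise. Put

$$\kappa_n(r)=\sup_{\|x\|=r}E_n\min(\|x+U_n\|^2,4r^2)-r^2,\qquad R=\inf\Big\{r>0:\sum\kappa_n(r)<\infty\Big\}, \tag{3}$$

with $\inf\emptyset=\infty$. Theorem 1 states that

$$\limsup\operatorname{dist}(X_n,C)\le\max(a,R)\quad\text{a.s.},$$

and that for every noise sequence some recursion with $C=\{0\}$ attains this bound a.s. Thus $R\le a$ a.s. is necessary and sufficient for Venter's conclusion to hold for all such recursions.

Theorem 2 shows that (2) always gives $R=0$ if and only if the norm is 2-uniformly smooth, and finds the sharp replacement for (2) in any other norm. Theorem 3 computes $R$ for every noise in $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, where it is $0$ or $\infty$. Two examples show that in other spaces it can be finite and positive, even under (2).

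Theorems 4 and 5 treat the case in which the reduction in distance is at least some positive multiple of a given non-random sequence, and the conditional laws of the noise lie in given classes. They give necessary and sufficient conditions, which allow non-summable variances even in Hilbert space.

The closest precursor of (3) is a normed-space result in [2]. It concerns maps that contract towards a point by prescribed factors, and it assumes a bound of Hilbert type for $E\|x+U_n\|^2$. Robbins and Siegmund [16] derived Dvoretzky's theorem from their almost-supermartingale lemma. Rates [12] and further extensions [7], [10] have appeared recently, under square-summability assumptions on the noise or the increments. For recursions of Robbins–Monro form, Karandikar and Rao [8] give sufficient conditions in Banach spaces. For that form in $\mathbb R^d$, Nguyen, Nguyen, Nguyen and Maguluri [13] trade noise moments against step sizes and show that their polynomial threshold is sharp. We know of no earlier determination of the exact radius.

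**2. Preliminaries.** We assume $B\ne\{0\}$ and denote its unit sphere by $S$. The operators $E_n$ and $P_n$ are computed from a fixed regular conditional distribution of $U_n$ given $\mathcal F_n$. The supremum in (3) can be taken over a countable dense set, so it is measurable. The letter $K$ denotes positive constants that may change from line to line.

Let $a>0$ and $f(x)=\operatorname{dist}(x,C)$. We call (1) a *$(C,a)$-scheme* if at almost every sample point there are numbers $\beta_n,\gamma_n\ge0$ such that

$$f(T_n)\le\max[a,(1+\beta_n)f(X_n)-\gamma_n]\quad\text{for all large }n, \tag{4}$$

$$\sum\beta_n<\infty,\qquad\text{and}\qquad \sum\gamma_n=\infty\ \text{ if }\ \sup f(X_n)<\infty. \tag{5}$$

No measurability is required of $\beta_n$ and $\gamma_n$.

Venter assumes (5) together with $f(T_n)^2\le\max[a^2,(1+\beta_n)f(X_n)^2-\gamma_n]$. Put $y_n=(1+\beta_n)f(X_n)$. When $f(T_n)>a$, his inequality gives $y_n-f(T_n)\ge\gamma_n/(2y_n+1)$. Hence (4) and (5) hold with $\gamma_n/(2y_n+1)$ in place of $\gamma_n$, and his recursions are schemes.

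For $e\in S$, $u\in B$ and $r\ge0$ define

$$D_r(e,u)=\|re+u\|-r .$$

Let $[t]_c=\max(-c,\min(t,c))$, which is odd and non-decreasing in $t$. When $r$ and a sequence $\{e_n\}$ in $S$ are understood, we write

$$d_n=D_r(e_n,U_n),\qquad d_n'=D_r(-e_n,U_n).$$

LEMMA 1. *For $0\le s\le r$,*

$$D_r(e,u)+D_r(-e,u)\ge0, \tag{6}$$

$$|s+D_r(e,u)|\le\|se+u\|,\quad\text{so that}\quad D_r(e,u)\le D_s(e,u), \tag{7}$$

$$\|se+u\|\le r+\max[D_r(e,u),D_r(-e,u)]. \tag{8}$$

PROOF. The first two are the triangle inequality, since $\|re+u\|+\|re-u\|\ge2r$ and $s+D_r(e,u)=\|re+u\|-\|(r-s)e\|$. The third holds because $se$ lies between $-re$ and $re$. ∎

LEMMA 2. *Given a $(C,a)$-scheme and $r>0$, there are $\mathcal F_n$-measurable $e_n\in S$ with the following property. At almost every point where $d_n\to0$ and $d_n'\to0$, for each $b>\max(a,r)$ and all large $n$,*

$$f(X_{n+1})\le\max[b,(1+\beta_n)f(X_n)+d_n+2^{-n}-\gamma_n].$$

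PROOF. Let $c_n$ be the first member of a fixed dense sequence in $C$ for which $s_n=\|T_n-c_n\|\le f(T_n)+2^{-n}$. Write $T_n-c_n=s_ne_n$, using a fixed element of $S$ if $s_n=0$. Then $f(X_{n+1})\le\|s_ne_n+U_n\|$. If $s_n\le r$, this is at most $r+\max(d_n,d_n')$ by (8). If $s_n>r$, it is at most $s_n+d_n$ by (7). Now apply (4). ∎

LEMMA 3. *Let $z_n,\beta_n\ge0$, $\sum\beta_n<\infty$ and $b>0$. Suppose that $z_{n+1}\le\max[b,(1+\beta_n)z_n+w_n]$ for all large $n$, where*

$$\limsup_{m\to\infty}\ \sup_{n\ge m}\ \sum_{j=m}^n w_j\le0. \tag{9}$$

*Then $\{z_n\}$ is bounded. If also $\sum w_n=-\infty$, then $\limsup z_n\le b$.*

PROOF. Let $0<\eta\le\frac12$. Take $m$ so large that, from index $m$ on, the recursion holds, $\sum\beta_j\le\eta$, and every sum of consecutive $w_j$ is at most $\eta$. For $n\ge m$ let $l$ be the last index in $[m,n]$ with $z_l\le b$, or $l=m$ if there is none. For $l\le j<n$ we have $z_{j+1}\le z_j+\beta_jz_j+w_j$. Therefore

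$$z_n\le\max(b,z_m)+\eta\max_{m\le j\le n}z_j+\eta ,$$

and boundedness follows.

If $\sum w_n=-\infty$, then $z_n\le b$ infinitely often, since otherwise $z_n\to-\infty$. We may thus take $z_m\le b$ in the last display. Let $\eta\downarrow0$. ∎

LEMMA 4. *Let $e\in S$ and $Y=[D_r(e,U_n)]_r$. Then $\kappa_n(r)\ge0$ and*

$$|E_nY|\le\kappa_n(r)/(2r),\qquad E_nY^2\le2\kappa_n(r). \tag{10}$$

*For $s\ge r$ we have $\kappa_n(s)\le7(s/r)^2\kappa_n(r)$.*

PROOF. Since $D_r\ge-r$, definition (3) reads

$$\kappa_n(r)=\sup_{e\in S}E_n(2rY+Y^2). \tag{11}$$

Let $Y'$ correspond to $-e$. By (6), $Y+Y'\ge0$. Adding the expectations in (11) for $e$ and $-e$ gives $E_n(Y^2+Y'^2)\le2\kappa_n(r)$. Both $E_nY$ and $E_nY'$ are at most $\kappa_n(r)/(2r)$, and $E_nY\ge-E_nY'$. This proves (10).

Let $\tilde Y=[D_s(e,U_n)]_s$. If $Y<r$, then $-s\le\tilde Y\le Y$ by (7), so $2s\tilde Y+\tilde Y^2\le2sY+Y^2$. If $Y=r$, then $2s\tilde Y+\tilde Y^2\le3s^2$. In both cases

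$$2s\tilde Y+\tilde Y^2\le2sY+3(s/r)^2Y^2 .$$

Take expectations and use (10). ∎

It follows that $\sum\kappa_n(r)$ converges for $r>R$ and diverges for $r<R$, and that $R$ is a random variable.

The modulus of smoothness of $B$ is

$$\rho(t)=\sup_{x,y\in S}\tfrac12(\|x+ty\|+\|x-ty\|)-1 .$$

It is convex and non-decreasing on $[0,\infty)$, with $0\le\rho(t)\le t$. The norm is *2-uniformly smooth* if $\rho(t)=O(t^2)$. We put $\psi(t)=\rho(t)+t^2$.

If $\phi$ is a linear functional of norm one with $\phi(e)=1$, then $\|re\pm u\|\ge r\pm\phi(u)$. Hence

$$\phi(u)\le D_r(e,u)\le\phi(u)+2r\rho(\|u\|/r). \tag{12}$$

LEMMA 5. *For $t\ge0$ and $M\ge1$, $\psi(Mt)\le16M^2\psi(t)$.*

PROOF. Put $\Delta(x,v)=\|x+v\|+\|x-v\|-2\|x\|$. Then

$$\Delta(x,2v)=\Delta(x+v,v)+2\Delta(x,v)+\Delta(x-v,v).$$

Let $x\in S$ and $\|v\|=t\le\frac14$. Since $\|x\pm v\|\ge1-t$, convexity of $\rho$ gives

$$\tfrac12\Delta(x\pm v,v)\le(1-t)\rho\big(t/(1-t)\big)\le(1-2t)\rho(t)+t\rho(2t).$$

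Hence $\rho(2t)\le4\rho(t)/(1-2t)$. As $\prod_{i\ge1}(1-2^{-i})^{-1}<4$, iteration yields $\rho(2^jt)\le4^{j+1}\rho(t)$ whenever $2^jt\le\frac12$.

If $Mt\le\frac14$, choose $j$ with $M\le2^j<2M$ to obtain $\rho(Mt)\le16M^2\rho(t)$. If $Mt>\frac14$, then $\rho(Mt)\le Mt\le4M^2t^2$. ∎

REMARKS. Lemma 3 is a variant of the lemma of Derman and Sacks [1], and the reduction to a scalar recursion also follows their approach. Lemma 5 is essentially due to Lindenstrauss [9] and Figiel [3].

We use two standard martingale facts.

* If the real variables $Y_n$ are bounded and $\mathcal F_{n+1}$-measurable, then $\sum(Y_n-E_nY_n)$ converges a.s. on the set where $\sum E_nY_n^2<\infty$ [5, Theorem 2.17].
* A non-negative supermartingale starting at $1$ ever reaches a level $t>0$ with probability at most $1/t$ (Ville's inequality).

**3. Main results.**

THEOREM 1. *Let $U_n$ be any $\mathcal F_{n+1}$-measurable random elements of $B$, and let $a>0$.*

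(a) *For every non-empty $C\subset B$, every $(C,a)$-scheme with this noise satisfies*

$$\limsup\operatorname{dist}(X_n,C)\le\max(a,R)\quad\text{a.s.}$$

(b) *There is a $(\{0\},a)$-scheme with this noise for which*

$$\limsup\|X_n\|=\max(a,R)\quad\text{a.s.}$$

*In this scheme $T_n$ is the image of $X_n$ under a nonexpansive map. These maps can be taken non-random if each $U_n$ is independent of $\mathcal F_n$.*

PROOF. Fix $r>0$ and any $\mathcal F_n$-measurable $e_n\in S$, and put $Y_n=[d_n]_r$. On the set $\{R<r\}$, (10) shows that $\sum|E_nY_n|$ and $\sum E_nY_n^2$ are finite. So $\sum Y_n$ converges a.s. there. In particular $Y_n\to0$, so that $Y_n=d_n$ eventually. The same argument applies to $-e_n$, and therefore

$$\sum d_n\ \text{ and }\ \sum d_n'\ \text{ converge a.s. on }\{R<r\}. \tag{13}$$

(a) Take $r$ rational and $e_n$ as in Lemma 2. On $\{R<r\}$ the numbers $w_n=d_n+2^{-n}-\gamma_n$ satisfy (9) a.s. By Lemma 3, $f(X_n)$ is bounded. By (5) and (13) we then have $\sum w_n=-\infty$. A second use of Lemma 3 gives $\limsup f(X_n)\le\max(a,r)$. Since $r$ was any rational, (a) follows.

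(b) We first show that any level $r$ with $a<r<R$ can be exceeded, starting at any time.

Fix $r>a$ and an integer $m$. For $n\ge m$ let $e_n$ be the first member of a fixed dense sequence in $S$ for which

$$E_n(2rY_n+Y_n^2)\ge\tfrac12\kappa_n(r),\qquad Y_n=[D_r(e_n,U_n)]_r .$$

Such a member exists by continuity if $\kappa_n(r)>0$. If $\kappa_n(r)=0$, every member qualifies by (10). Define

$$Z_m=0,\qquad s_n=\max(a,Z_n),\qquad Z_{n+1}=\|s_ne_n+U_n\|,\qquad \tau=\inf\{n\ge m:Z_n>r\}.$$

On $\{n<\tau\}$ we have $a\le s_n\le r$. There (7) gives $|s_n+Y_n|\le\min(Z_{n+1},2r)$, whether $Y_n=d_n$ or $Y_n=r<d_n$. Consequently, on $\{n<\tau\}$,

$$
\begin{aligned}
E_n\min(Z_{n+1},2r)^2&\ge s_n^2+\frac{s_n}{r}E_n(2rY_n+Y_n^2)+\Big(1-\frac{s_n}{r}\Big)E_nY_n^2\\
&\ge Z_n^2+\frac a{2r}\kappa_n(r).
\end{aligned}
$$

Taking expectations and summing, we get

$$\frac a{2r}\,E\sum_{m\le n<\tau}\kappa_n(r)\le4r^2 .$$

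Hence $\tau<\infty$ a.s. on $\{R>r\}$.

Now let $\{r_j\}$ list the rationals greater than $a$, each infinitely often. Put $t_1=1$ and $X_1=0$. Given $t_j$, carry out the construction above with $r=r_j$ and $m=t_j$. Choose a non-random $t_{j+1}>t_j$ such that

$$P(R>r_j,\ \tau>t_{j+1})\le2^{-j},$$

and set

$$T_{t_j}=ae_{t_j},\qquad T_n=\max(a,\|X_n\|)e_n\quad(t_j<n<t_{j+1}).$$

These maps are nonexpansive, and the $e_n$ are non-random if the conditional laws of the noise are. Conditions (4) and (5) hold with $\beta_n=0$, with $\gamma_n=1$ at the times $t_j$, and with $\gamma_n=0$ at all other times.

For $t_j<n\le t_{j+1}$ we have $\|X_n\|=Z_n$. By the Borel–Cantelli lemma, a.s. the level $r_j$ is exceeded during this period for all large $j$ with $r_j<R$. Thus $\limsup\|X_n\|\ge R$ a.s. on $\{R>a\}$.

It remains to treat $\{R\le a\}$. Fix $r>a$, and note that $T_n=s_ne_n$ with $s_n\ge a$. If $s_n\le r$, then $D_{s_n}(e_n,U_n)\ge d_n$ by (7). If $s_n>r$, then $D_{s_n}(e_n,U_n)\ge-d_n'$ by (6) and (7). So

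$$\|X_{n+1}\|\ge a+\min(d_n,-d_n'),$$

and the right side tends to $a$ by (13). Together with (a), this proves (b). ∎

REMARKS. (i) In a Hilbert space, $\kappa_n(r)\le2r\|E_nU_n\|+E_n\|U_n\|^2$. Thus (2) gives $R=0$, and part (a) contains Theorem 1 of [18].

(ii) The scheme in (b) also satisfies the squared form of (4) used in [18], with the same $\beta_n$ and $\gamma_n$. Part (b) is therefore a converse to that theorem as originally formulated.

(iii) Part (a) allows noise that is generated from the past iterates. Part (b) holds the noise fixed and varies the maps.

We next evaluate $R$. Let $V_n=U_n1[\|U_n\|\le1]$.

THEOREM 2. (a) *In any $B$, $R=0$ on the set where*

$$\sum E_n\min(\psi(\|U_n\|),1)<\infty\qquad\text{and}\qquad\sum\|E_nV_n\|<\infty .$$

(b) *If $\sigma_n\ge0$ and $\sum\psi(\sigma_n)=\infty$, there are independent symmetric $U_n$ with $\|U_n\|=\sigma_n$ for which $R=\infty$.*

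(c) *Condition (2) implies $R=0$ a.s. for every noise in $B$ if and only if the norm is 2-uniformly smooth.*

PROOF. (a) Let $r\le1$ and let $Y$ be as in Lemma 4. By (12) and $|Y|\le\|U_n\|$,

$$2rY+Y^2\le2r\phi(U_n)+4r^2\psi(\|U_n\|/r).$$

Use this bound when $\|U_n\|\le1$, and the bound $3r^2$ otherwise. Since $\psi(t)\le2$ for $t\le1$ and $\psi(t)\ge1$ for $t\ge1$, Lemma 5 gives

$$\kappa_n(r)\le2\|E_nV_n\|+128\,E_n\min(\psi(\|U_n\|),1).$$

(b) Partition the positive integers into sets $G_1,G_2,\dots$, on each of which $\sum\min(\psi(\sigma_n),1)=\infty$. For $n\in G_r$ choose $x_n,y_n\in S$ with $\Delta(x_n,\sigma_ny_n/r)\ge\rho(\sigma_n/r)$, where $\Delta$ is as in Lemma 5. Let $U_n=\pm\sigma_ny_n$ with independent fair signs, and let $\mathcal F_n$ be generated by the earlier signs.

Suppose $n\in G_r$ and $\sigma_n\le r$. The choices $e=x_n$ and $e=y_n$ in (11) give $\kappa_n(r)\ge r^2\rho(\sigma_n/r)$ and $\kappa_n(r)\ge\sigma_n^2$. By Lemma 5, $\kappa_n(r)\ge\psi(\sigma_n)/32$. If instead $\sigma_n>r$, the choice $e=y_n$ in (10) gives $\kappa_n(r)\ge\frac14$. So $\sum\kappa_n(r)=\infty$ for every integer $r\ge1$.

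(c) If $\rho(t)=O(t^2)$, apply (a), noting that $\|E_nV_n\|\le\|E_nU_n\|+E_n\|U_n\|^2$. Otherwise choose $0<t_j\le2^{-j}$ with $\rho(t_j)\ge2^jt_j^2$. Form $\{\sigma_n\}$ by repeating each $t_j$ exactly $\lceil2^{-j}t_j^{-2}\rceil$ times. Then $\sum\sigma_n^2<\infty$ and $\sum\rho(\sigma_n)=\infty$, so (b) applies. ∎

REMARKS. Part (c) resembles Pisier's characterization of martingale type [14]. That result holds up to an equivalent norm, whereas (c) concerns the given norm. For instance, Venter's theorem fails in the plane with the maximum norm.

Theorem 2 is sharp among conditions on the size of centred noise. In the classical spaces we can decide the matter for each individual noise.

THEOREM 3. *Let $B=\ell^p$ or $L^p[0,1]$, with $1\le p<\infty$. Put*

$$A_n=\|E_nV_n\|+E_n\min(\|U_n\|^p,1)+\|E_nV_n^2\|_{p/2},$$

*where the square is taken pointwise and the last term is omitted if $p\le2$. Then $R=0$ where $\sum A_n<\infty$, and $R=\infty$ elsewhere.*

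PROOF. We show that $A_n/K\le\kappa_n(r)\le KA_n$, with $K$ depending only on $p$ and $r$. Moving the truncation level in $V_n$ changes the first and last terms of $A_n$ by at most a constant multiple of the middle one. So by scaling we may take $r=1$. We drop the index $n$ and write $M$ for the middle term. Note that $P(\|U\|>1)\le M$.

For real $x,y$ let $g(x,y)=|x+y|^p-|x|^p-p|x|^{p-1}\operatorname{sgn}(x)\,y$. By homogeneity, and by inspection of $g(1,y)$ near $0$ and $\infty$,

* $0\le g(x,y)\le K|y|^p$ if $p\le2$;
* $g(x,y)$ lies between two positive constant multiples of $|x|^{p-2}y^2+|y|^p$ if $p>2$.

For $e\in S$ put $h=\|e+V\|-1\in[-1,1]$. Let $\phi$ be the functional given by $|e|^{p-1}\operatorname{sgn}e$, which has norm one. Then

$$E(1+h)^p-1=p\,\phi(EV)+E\int g(e,V). \tag{14}$$

For $p>2$, Hölder's inequality and its converse give

$$\sup_{e\in S}\int|e|^{p-2}EV^2=\|EV^2\|_{p/2}. \tag{15}$$

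We first bound $\kappa$ from above. The variable $Y$ of Lemma 4 equals $h$ on $\{\|U\|\le1\}$, and $h=0$ elsewhere. Hence $E(2Y+Y^2)\le E(2h+h^2)+3M$. If $p>2$, concavity of $t^{2/p}$ gives

$$2h+h^2\le(2/p)[(1+h)^p-1].$$

If $p\le2$, Bernoulli's inequality gives the same bound with the added term $h^2\le\|V\|^p$. Now (14) and (15) yield $\kappa\le KA$.

For the lower bound, let $e_j$ be the $j$th basis vector of $\ell^p$, or $j^{1/p}1_{[0,1/j]}$ in $L^p[0,1]$. Then $\|e_j+u\|^p\to1+\|u\|^p$ for every $u$. By bounded convergence,

$$\kappa\ge E\min\big((1+\|U\|^p)^{2/p},4\big)-1\ge M/K .$$

For every $e\in S$, (10) now gives $Eh\le\kappa/2+M\le K\kappa$ and $Eh^2\le2\kappa$. Taking $e$ in the direction of $EV$ and using the left half of (12), we get $\|EV\|\le K\kappa$.

Finally let $p>2$. Since $(1+h)^p-1\le ph+Kh^2$ on $[-1,1]$, (14) gives $E\int g(e,V)\le K\kappa$ for all $e\in S$. By (15), $\|EV^2\|_{p/2}\le K\kappa$. ∎

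REMARKS. (i) For $p>2$ the two moment terms parallel those in Rosenthal's inequality [17], and the condition is strictly weaker than (2). To see this, let $\delta_i$ denote the coordinate vectors of $\ell^p$. Take independent $U_n=\pm\sigma_n\delta_i$, with $\sigma_n\le1$, a fair sign, and $i$ uniform on $N_n$ indices. Then $A_n=\sigma_n^p+\sigma_n^2N_n^{2/p-1}$. If $N_n$ grows fast enough, $\sum\sigma_n^p<\infty$ suffices.

(ii) *A noise with $\|U_n\|=1$ for all $n$ and $R=2$.* Let $q_n=2+\log_2n$. Take disjoint finite sets $J_n$ of positive integers with $|J_n|\ge n^{q_n}$. For finitely supported $x$, indexed by $\{0\}\cup\bigcup J_n$, put

$$\Phi(x)=x_0^2+\sum_n\sum_{i\in J_n}|x_i|^{q_n},\qquad\|x\|=\inf\{s>0:\Phi(x/s)\le1\}.$$

Let $B$ be the completion, a Nakano space. Let $U_n=\pm\delta_i$ be independent, with a fair sign and $i$ uniform on $J_n$.

Since all exponents are at least $2$, we have $\|y\|^2\le\Phi(y)$ whenever $\|y\|\ge1$. For finitely supported $x\in S$ it follows that

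$$\|x+U_n/r\|^2-1\le(|x_i|+1/r)^{q_n}.$$

Because $E|x_i|^{q_n}\le1/|J_n|$, Minkowski's inequality gives $\kappa_n(r)\le r^2(1/n+1/r)^{q_n}$. This is summable for $r>2$.

For $1\le r<2$, the number $s=\|r\delta_0+U_n\|$ satisfies $s^2-r^2=n^{-\log_2s}$. So $\kappa_n(r)\ge\min(4-r^2,1/n)$, which is not summable. Hence $R=2$.

(iii) *An equivalent norm on $\ell^2$, and a noise satisfying (2), with $\frac12\le R\le8$.* Let $|x|$ be the usual norm. For $j\ge1$ put $\sigma_j=4^{-j}$, $w_j=2^{-j-1}$ and $q_j=j+1$. Take disjoint finite index sets $J_j$, not containing $0$, with $|J_j|\ge64\sigma_j^{-3}$. Define

$$N_j(x)=\Big((\sigma_j|x|)^{q_j}+\sum_{i\in J_j}|x_i|^{q_j}\Big)^{1/q_j},\qquad\|x\|=|x|+\sum_jw_jN_j(x).$$

Then $|x|\le\|x\|\le2|x|$. The noise terms are independent and come in groups. Group $j$ consists of $1/(w_j\sigma_j)$ copies of $U=\pm\sigma_j\delta_i$, with a fair sign and $i$ uniform on $J_j$. Since $\sum\sigma_j/w_j<\infty$, (2) holds.

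Let $x$ be the positive multiple of $\delta_0$ with $\|x\|=\frac12$. Adding $U$ decreases no term of the norm, and it raises $N_j$ by at least $\sigma_j/2$. Each group therefore contributes at least $\frac12$ to $\sum\kappa_n(\frac12)$, and $R\ge\frac12$.

Now let $\|x\|=8$, so that $4\le|x|\le8$. The event $|x_i|>\sigma_j$ has probability at most $\sigma_j$, and on it the norm grows by at most $2\sigma_j$. Off this event there are two effects.

* The change in the $i$th coordinate raises $N_j^{q_j}$ by at most $(2\sigma_j)^{q_j}$. Since $N_j(x)\ge4\sigma_j$, concavity shows that $N_j$ rises by at most $2^{1-j}\sigma_j$.
* The quantity $|x|$ changes by at most $\sigma_j^2$. This changes the norm by at most $2\sigma_j^2$.

Thus $E\|x+U\|-8\le4\sigma_j^2+2^{1-j}w_j\sigma_j$. By (11) and $|Y|\le2\sigma_j$, we get $\sum\kappa_n(8)<\infty$.

For this norm and this noise, Venter's conclusion holds for every scheme with $a\ge8$, and it fails for some scheme whenever $a<\frac12$.

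So far $\sum\gamma_n$ could diverge arbitrarily slowly. More noise can be tolerated when a rate is prescribed. Fix numbers $0\le g_n\le1$ with $\sum g_n=\infty$. Divide the positive integers into consecutive blocks $I_1,I_2,\dots$, ending each block as soon as the sum of $g_n$ over it reaches $1$. Each block sum then lies in $[1,2)$. We say that a scheme has *drift $\{g_n\}$* if one can take $\gamma_n=cg_n$ in (4), for some $c>0$ that may depend on the sample point.

Let $\mathcal M_n$ be non-empty classes of Borel probability measures on $B$. A noise is *admissible* if the conditional law of $U_n$ given $\mathcal F_n$ lies in $\mathcal M_n$ a.s. for each $n$. A given independent noise corresponds to classes with one member each. With suprema over $\mu\in\mathcal M_n$ and $e\in S$, define

$$\pi_n(r,\epsilon)=\sup\mu\{u:D_r(e,u)>\epsilon\},$$

$$L_n(r,\epsilon,\lambda)=\sup\log\int\exp\big(\lambda[D_r(e,u)]_\epsilon\big)\,\mu(du),$$

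$$\chi_k(r,\epsilon)=\inf_{\lambda>0}\exp\Big(-3\lambda\epsilon+\sum_{n\in I_k}L_n(r,\epsilon,\lambda)\Big).$$

THEOREM 4. *For each $a>0$ the following are equivalent.*

(i) *For every admissible noise, on any probability space, and every non-empty $C$, each $(C,a)$-scheme with drift $\{g_n\}$ satisfies $\limsup\operatorname{dist}(X_n,C)\le a$ a.s.*

(ii) *We have $\limsup\|X_n\|\le a$ a.s. whenever the $U_n$ are independent with laws in $\mathcal M_n$, $X_1=0$, and $T_n=\max(a,\|X_n\|-cg_n)e_n$ with non-random $c>0$ and $e_n\in S$.*

(iii) *For all $r>a$ and $\epsilon>0$,*

$$\sum_n\pi_n(r,\epsilon)<\infty\qquad\text{and}\qquad\sum_k\chi_k(r,\epsilon)<\infty .$$

PROOF. Clearly (i) implies (ii). For a real sequence $\{x_n\}$, let $O_k(x)$ be the maximum of $|\sum_{n\in J}x_n|$ over intervals $J\subset I_k$.

*(iii) implies (i).* Fix $r>a$ and take $e_n$ from Lemma 2. We have $P(\max(d_n,d_n')>\epsilon)\le2\pi_n(r,\epsilon)$ for each $\epsilon$. With (6), this shows that $d_n\to0$ and $d_n'\to0$ a.s.

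Put $\xi_n=[d_n]_\epsilon$. By (6), $-\xi_n\le[d_n']_\epsilon$, so

$$E_n\exp(\pm\lambda\xi_n)\le\exp L_n .$$

Jensen's inequality then shows that $L_n\ge0$. Apply Ville's inequality to $\exp\sum(\pm\lambda\xi_n-L_n)$, the sum running over initial segments of $I_k$. This gives $P(O_k(\xi)>6\epsilon)\le2\chi_k(r,\epsilon)$. Since $\xi_n=d_n$ eventually and $\epsilon$ is arbitrary, $O_k(d)\to0$ a.s.

Put $w_n=d_n+2^{-n}-cg_n$, and let $0<\eta<c/2$. An interval $J$ that meets $l$ blocks contains at least $l-2$ whole blocks. If $J$ starts late enough, then

$$\sum_{n\in J}w_n\le l\eta-c(l-2)^+\le2\eta-\tfrac12c\,(l-2)^+ .$$

So (9) holds and $\sum w_n=-\infty$. Lemmas 2 and 3 give $\limsup f(X_n)\le r$ a.s. Let $r\downarrow a$.

*(ii) implies (iii).* Fix $r>a$. Make any choice of laws $\mu_n\in\mathcal M_n$ and non-random $e_n\in S$, and consider the scheme in (ii). Then $s_n=\|T_n\|\to a$ a.s. Once $s_n\le r$, (7) gives

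$$s_{n+1}\ge\|X_{n+1}\|-cg_{n+1}\ge s_n+d_n-cg_{n+1}.$$

Summing over intervals $J\subset I_k$, we obtain

$$\limsup_k\ \max_{J\subset I_k}\sum_{n\in J}d_n\le3c\quad\text{a.s.}$$

The left side does not involve $c$, so it is at most $0$. The same holds for $d_n'$. By (6), $O_k(d)\to0$ a.s., and in particular $d_n\to0$ a.s.

Fix $\epsilon>0$ and put $\xi_n=[d_n]_\epsilon$. The Borel–Cantelli lemma for independent events gives

$$\sum_nP(d_n>\epsilon)<\infty,\qquad\sum_kP(O_k(\xi)>\epsilon)<\infty .$$

These hold for every choice of the pairs $(\mu_n,e_n)$. Choosing nearly maximizing pairs in the first series, we get $\sum\pi_n<\infty$. Let $\theta_k$ be the supremum of $P(O_k(\xi)>\epsilon)$ over all choices. Choices in different blocks can be made separately, so $\sum\theta_k<\infty$ as well.

Suppose $\theta_k<\theta<\frac12$, and make any choice on $I_k$. Run through $I_k$, making a cut each time the sum of the $\xi_n$ since the previous cut exceeds $\epsilon$. Let $\nu$ be the number of cuts. By independence, $P(\nu\ge m)\le\theta^m$. Since $\xi_n\le\epsilon$, we have $\sum_{I_k}\xi_n\le(2\nu+1)\epsilon$. Define $\lambda>0$ by $\exp(2\lambda\epsilon)=1/(2\theta)$. Then

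$$\prod_{n\in I_k}E\exp(\lambda\xi_n)\le\exp(\lambda\epsilon)\sum_{m\ge0}\big(\theta\exp(2\lambda\epsilon)\big)^m=2\exp(\lambda\epsilon).$$

The number $\lambda$ does not depend on the choice, so we may take the supremum of each factor. This gives $\chi_k\le2\exp(-2\lambda\epsilon)=4\theta$. Hence $\chi_k\le4\theta_k$ for all large $k$, and (iii) follows. ∎

REMARKS. Block criteria of this kind were developed for the strong law of large numbers by Prokhorov [15] and Nagaev [11]. The cutting argument is the one familiar from Hoffmann-Jørgensen's inequality [6].

For martingale noise with a moment bound, condition (iii) becomes explicit.

THEOREM 5. *Let $q\ge2$ and $\sigma_n\ge0$. Let $\mathcal M_n$ consist of all laws with mean zero and $\int\|u\|^q\mu(du)\le\sigma_n^q$. Put $v_k=\sum_{n\in I_k}\sigma_n^2$. For any $a>0$, the statements of Theorem 4 hold if and only if*

$$\sum_n\sigma_n^q<\infty, \tag{16}$$

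$$\sum_{n\in I_k}\rho(\sigma_n)\to0\quad\text{as }k\to\infty, \tag{17}$$

$$\sum_k\exp(-\eta/v_k)<\infty\quad\text{for every }\eta>0. \tag{18}$$

PROOF. Put $h_k=\sum_{I_k}\sigma_n^q$. Blocks with $v_k=0$ contribute zero to every series and will be ignored.

Assume (16)–(18), and fix $r$ and $\epsilon$. Then $\pi_n\le(\sigma_n/\epsilon)^q$, which is summable. By (18), $v_k\to0$, so $\sum_{I_k}\psi(\sigma_n)\to0$.

Let $U$ have a law in $\mathcal M_n$, with $\sigma_n>0$, and put $\xi=[D_r(e,U)]_\epsilon$. Lemma 5 gives

$$\psi(\|U\|/r)\le16\big(1+\|U\|^2/(r\sigma_n)^2\big)\psi(\sigma_n).$$

Also $\xi\le D_r(e,U)+\|U\|1[\|U\|>\epsilon]$. So (12) yields

$$E\xi\le K\psi(\sigma_n)+\epsilon^{1-q}\sigma_n^q .$$

For large $k$ these bounds sum over $I_k$ to at most $\epsilon$.

We now argue as Fuk and Nagaev do [4]. For $y\le\lambda\epsilon$,

$$\exp y\le1+y+y^2\exp q+|y/(\lambda\epsilon)|^q\exp(\lambda\epsilon).$$

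This follows from Taylor's formula when $y\le q$, and from the monotonicity of $y^{-q}\exp y$ when $y>q$. Since $|\xi|\le\|U\|$, we obtain for large $k$

$$\sum_{n\in I_k}L_n\le\lambda\epsilon+\lambda^2v_k\exp q+\epsilon^{-q}h_k\exp(\lambda\epsilon).$$

Take $\lambda=\min[\epsilon\exp(-q)/v_k,\ \epsilon^{-1}\log(1/h_k)]$. The right side is then at most $2\lambda\epsilon+\epsilon^{-q}$. Hence

$$\chi_k\le K\exp(-\lambda\epsilon)\le K\big[\exp(-\epsilon^2\exp(-q)/v_k)+h_k\big],$$

which is summable.

Conversely, assume (iii) and fix $r>\max(a,1)$. The law with mass $\frac12\min(1,\sigma_n^q)$ at each of $\pm e$, and the rest at $0$, belongs to $\mathcal M_n$. It shows that $\pi_n(r,\frac12)\ge\frac12\min(1,\sigma_n^q)$. This proves (16).

Given $\epsilon$, we thus have $\sigma_n\le\min(\epsilon,r)$ for large $n$. Consider the symmetric laws on $\pm\sigma_ny$, $y\in S$, for which truncation then has no effect. Jensen's inequality, and the particular choice $y=e$, give respectively

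$$L_n\ge\lambda r\rho(\sigma_n/r),\qquad L_n\ge\log\cosh(\lambda\sigma_n). \tag{19}$$

Since $\chi_k<1$ for large $k$, the first bound forces $r\sum_{I_k}\rho(\sigma_n/r)<3\epsilon$ eventually. As $\epsilon$ is arbitrary,

$$\sum_{n\in I_k}\rho(\sigma_n/r)\to0. \tag{20}$$

To prove (18), put $\epsilon=\eta^{1/2}/6$. The terms with $\exp(-\eta/v_k)\le h_k$ are summable by (16). For any other $k$ we have $1/v_k<\eta^{-1}\log(1/h_k)$. Put $\lambda_0=12\epsilon/v_k$. If $k$ is large, then for $n\in I_k$,

$$\lambda_0\sigma_n\le12\epsilon\eta^{-1}h_k^{1/q}\log(1/h_k)\le1 .$$

The function $\Lambda(\lambda)=\sum_{I_k}\log\cosh(\lambda\sigma_n)$ is convex and non-negative, and it vanishes at $0$. Since $\log\cosh x\ge x^2/4$ on $[0,1]$, we have $\Lambda(\lambda_0)\ge3\epsilon\lambda_0$. Therefore $\Lambda(\lambda)\ge3\epsilon\lambda$ for all $\lambda\ge\lambda_0$. By (19),

$$\chi_k\ge\exp(-3\epsilon\lambda_0)=\exp(-\eta/v_k).$$

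This proves (18). Hence $v_k\to0$, and (17) follows from (20) and Lemma 5. ∎

REMARKS. Suppose that $\rho(x)$ is of exact order $x^p$ at $0$, where $1\le p\le2$. Let $g_n=n^{-s}$ with $0<s\le1$, and let $\sigma_n=n^{-t}$. If $n_k$ is the first index of $I_k$, then $\sum_{I_k}n^{-tp}$ is of order $n_k^{s-tp}$, and $v_k$ is of order $n_k^{s-2t}$. Since $n_k\ge k$, conditions (16)–(18) reduce to

$$t>\max(1/q,\ s/p).$$

In a Hilbert space with $s=t$, this is the threshold $t>1/q$ found in [13] for a fixed Lipschitz mean field in $\mathbb R^d$. Here it holds in any dimension, for any target set, and for maps that may be discontinuous and depend on the whole past. The paper [13] also allows noise that grows with the state, which Theorem 5 does not.

**4. Concluding remarks.** The upper bounds above hold for every target set, and the converses are realized with a one-point target. A particular larger set may admit a smaller radius. The converses also use the full freedom of Dvoretzky's formulation, in which $T_n$ need not be near $X_n$. A recursion with more structure, such as a Robbins–Monro procedure with a fixed regression function, may converge under weaker conditions. All our statements are almost sure ones, and we have not considered the mean-square result in Theorem 2 of [18].

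## References

[1] Derman, C. and Sacks, J. (1959). On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.* **30** 601–605.

[2] Dvoretzky, A. (1956). On stochastic approximation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 39–55.

[3] Figiel, T. (1976). On the moduli of convexity and smoothness. *Studia Math.* **56** 121–155.

[4] Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

[5] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[6] Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

[7] Jiang, T. and Xiao, L. (2026). Second-moment stochastic approximation methods. arXiv:2609.36600.

[8] Karandikar, R. L. and Rao, B. V. (2024). Stochastic approximation in infinite dimensions. arXiv:2402.17258.

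[9] Lindenstrauss, J. (1963). On the modulus of smoothness and divergent series in Banach spaces. *Michigan Math. J.* **10** 241–252.

[10] Liu, X., Xie, Z. and Zhang, S. (2025). Extensions of Robbins–Siegmund theorem with applications in reinforcement learning. arXiv:2509.26442.

[11] Nagaev, S. V. (1972). On necessary and sufficient conditions for the strong law of large numbers. *Theory Probab. Appl.* **17** 573–581.

[12] Neri, M., Pischke, N. and Powell, T. (2025). An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922.

[13] Nguyen, H. H., Nguyen, Q., Nguyen, A. D. and Maguluri, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

[14] Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* **20** 326–350.

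[15] Prokhorov, Yu. V. (1959). Some remarks on the strong law of large numbers. *Theory Probab. Appl.* **4** 204–208.

[16] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* 233–257. Academic Press, New York.

[17] Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

[18] Venter, J. H. (1966). On Dvoretzky stochastic approximation theorems. *Ann. Math. Statist.* **37** 1534–1544.
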